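# Sharp energy bounds for first-order stochastic port-Hamiltonian systems with boundary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order port-Hamiltonian system on an interval, with separated dissipative boundary conditions, is driven at one end by $m$ white noises of bandwidth $N$. The power supplied by the input is assumed to be at most a constant times its squared amplitude. For a Lipschitz Hamiltonian density, the mean energy at a fixed time is of order $N$. The least possible order over all measurable, bounded and coercive densities is determined. If $r$ is the rank of the dissipation at the noisy end, this order is $N$ when $m>r$, $\log^2N$ when $m=r$, and $\log N$ when $m<r$. In each case one density attains it for all large $N$. The bounded nonincreasing noise spectra that can produce a state of finite energy are thereby characterized. A vibrating string with a noisy damper illustrates the case $m=r$.

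## Introduction

Port-Hamiltonian systems describe strings, beams and transmission lines through the power that crosses their boundary [8, 13]. Under dissipative boundary conditions they generate contraction semigroups for every measurable, bounded and coercive Hamiltonian density $\mathcal H$. Their well-posedness with boundary inputs and outputs was proved in [16] when $P_1\mathcal H$ has a $C^1$ diagonalization.

Lamoline and Winkin [12] carried this theory over to systems with additive noise of covariance $Q$. The state part of their well-posedness inequality is
$$
\mathbb E\|\varepsilon(t)\|^2\le m_t\Big(\mathbb E\|\varepsilon_0\|^2+\mathbb E\int_0^t|u(\tau)|^2d\tau+\operatorname{Tr}Q\Big),
$$
and they propose noise in the boundary control as a subject for further work. If $u$ is white noise restricted to the frequencies $|\omega|\le N$, the right-hand side is of order $N$. This is the true order for smooth densities. A rough density, however, can act as a mirror that sends the noise back into the dampers. We ask how far the input term can be lowered by the best choice of $\mathcal H$.

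Boundary white noise gives a solution in the state space exactly when the input map is Hilbert–Schmidt, by a result of Da Prato and Zabczyk [5]. Fkirine, Hadd and Rhandi [7] express this condition through the Dirichlet operator and show that it fails for the transport equation. Hyperbolic equations with boundary noise are also treated in [2], and passivity under input noise in [11]. For rough densities, exponential stability has been characterized by Kuettler and Waurick [10], following [15]. In optics, Kats [9] bounds from below the thickness of a broadband mirror, a different quantity from the energy that the mirror stores. We know of no earlier sharp lower bound for this energy over measurable media.

The first contribution of this paper is such a lower bound. Its main case is the order $\log^2N$, which holds when there are as many noises as dampers. Informally, about $\log\Lambda$ modes in the octave around the frequency $\Lambda$ lie too close to the boundary to be shielded by any mirror. The second contribution is the construction of densities that attain the bounds. In particular, one additional damper removes exactly one logarithm.

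Section 1 introduces the systems and states the main theorem. Section 2 transfers the problem to the frequency domain. The lower bounds are proved in Section 3 and the densities are built in Section 4. Section 5 treats the vibrating string, including interior noise with $\operatorname{Tr}Q=\infty$. One computation is deferred to Appendix A.

## 1. Port-Hamiltonian system with boundary noise

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Real spaces are complexified when frequencies are used. Let $P_1=P_1^*\in\mathbb K^{n\times n}$ be invertible and let $P_0=-P_0^*$. A *density* is a measurable function $\mathcal H$ on $[0,1]$ with positive definite values in $\mathbb K^{n\times n}$, such that $\mathcal H$ and $\mathcal H^{-1}$ are bounded. The state space $\mathcal X=L^2([0,1];\mathbb K^n)$ has the inner product $\langle\varepsilon,\varphi\rangle=\int_0^1\varphi^*\mathcal H\varepsilon\,d\zeta$, and the energy is $\frac12\|\varepsilon\|^2$. Hilbert–Schmidt norms are denoted by $\|\cdot\|_2$.

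We write $v=\mathcal H\varepsilon$ and
$$[v]=-v^*P_1v .$$
This form measures the power flowing to the right. Let $p$ and $q$ be its positive and negative indices.

**Definition 1.1.** Let $W_0\in\mathbb K^{p\times n}$ and $W_1\in\mathbb K^{q\times n}$ have full rank, and let $1\le m\le p$. The system with input $u(t)\in\mathbb K^m$ is
$$
\partial_t\varepsilon=\mathcal A\varepsilon:=P_1\partial_\zeta v+P_0v,\qquad W_0v(0,t)=\begin{pmatrix}u(t)\\0\end{pmatrix},\qquad W_1v(1,t)=0. \tag{1.1}
$$

The following conditions are in force throughout.

**Assumption 1.2.**

1. $[v]\ge0$ for $v\in\ker W_1$.
2. There is $\kappa>0$ such that $[v]\le\kappa|u|^2$ whenever $W_0v=(u,0)^T$.

Condition 2 implies that $[v]\le0$ on $\ker W_0$, and it holds whenever the form is negative definite there. The *number of dampers* $r$ is the rank of the form on $\ker W_0$. Neither $r$ nor the assumption involves $\mathcal H$.

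**Lemma 1.3.** *The space $V=\{v:W_0v\in\mathbb K^m\times\{0\}\}$ has a decomposition $V_+\oplus V_-\oplus V_0$, orthogonal for the form, with $\ker W_0=V_-\oplus V_0$. The form is positive definite on $V_+$, negative definite on $V_-$ and zero on $V_0$. Moreover $\dim V_+=m$ and $\dim V_-=r$.*

*Proof.* Let $V_0$ be the null space of the semidefinite form on $\ker W_0$, and let $V_-$ be a complement of it in $\ker W_0$. For $v\in V$ and $v_0\in V_0$, Condition 2 bounds $[v+\lambda v_0]$ from above uniformly in $\lambda$. Hence $V_0$ is orthogonal to $V$.

Let $V_+$ be a complement of $V_0$ in the orthogonal complement of $V_-$ in $V$. It has dimension $m$. If some nonzero $v\in V_+$ had $[v]\le0$, the form would be nonpositive on $\ker W_0\oplus\mathbb Kv$. This is impossible, because that space has dimension $q+1$. ∎

Let $D(\mathcal A)$ consist of the states with $v\in H^1$, $v(0)\in V$ and $W_1v(1)=0$, and write $\mathcal B\varepsilon=u$. Integration by parts gives
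$$2\operatorname{Re}\langle\mathcal A\varepsilon,\varepsilon\rangle=[v(0)]-[v(1)].\tag{1.2}$$
The restriction $A$ of $\mathcal A$ to $\ker\mathcal B$ is thus dissipative. It is defined by $n$ independent boundary conditions, so it generates a contraction semigroup $T(t)$ [8, Theorem 7.2.4].

Let $B:\mathbb K^m\to D(\mathcal A)$ be a right inverse of $\mathcal B$. For $u\in H^1([0,t];\mathbb K^m)$, the mild solution starting from rest is
$$
\Phi_tu=Bu(t)-T(t)Bu(0)+\int_0^tT(t-\tau)\big(\mathcal ABu(\tau)-B\dot u(\tau)\big)\,d\tau.\tag{1.3}
$$
It does not depend on $B$, since the right-hand side vanishes for a map $B$ with values in $D(A)$.

**Definition 1.4.** *White noise of bandwidth $N$* is a centred stationary Gaussian process $u_N$ with
$$\mathbb E\,u_N(t)u_N(t')^*=\frac1{2\pi}\int_{-N}^Ne^{i\omega(t-t')}d\omega\;I_m .$$
The mean energy that it produces is $\bar E_N(t)=\frac12\mathbb E\|\Phi_tu_N\|^2$.

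An initial state and a trace-class interior noise as in [12], if independent of $u_N$, add a term that does not depend on $N$. They are therefore omitted.

For $\xi\in\mathbb C^m$ put $G_t(\omega)\xi=\Phi_t(e^{i\omega(\cdot-t)}\xi)$. Since $\Phi_t$ is bounded on $H^1$, the spectral representation of $u_N$ gives
$$\bar E_N(t)=\frac1{4\pi}\int_{-N}^N\|G_t(\omega)\|_2^2\,d\omega.\tag{1.4}$$

We can now state the main result.

**Theorem 1.5.** *Fix $P_0,P_1,W_0,W_1$ and $m$ satisfying Assumption 1.2, and set*
$$
\ell(N)=\begin{cases}N,&m>r,\\ \log^2N,&m=r,\\ \log N,&m<r.\end{cases}
$$

1. *For every density and every $t>0$, $\ \liminf_{N\to\infty}\bar E_N(t)/\ell(N)>0$.*
2. *There is a density such that, for every $t>0$, $\ \limsup_{N\to\infty}\bar E_N(t)/\ell(N)<\infty$.*

The proof occupies Sections 2 to 4.

Consider also a stationary Gaussian noise with spectral density $S(\omega)I_m$, which need not be integrable. We say that it *produces finite energy* at time $t$ if the states generated by its parts in the bands $|\omega|\le N$ converge in $L^2(\Omega;\mathcal X)$.

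**Corollary 1.6.** *In the setting of Theorem 1.5, let $t>0$, and let $S\ge0$ be bounded, even and nonincreasing on $[0,\infty)$. The noise produces finite energy at time $t$ for some density if and only if*
$$\int_2^\infty S(\omega)\,\ell'(\omega)\,d\omega<\infty.$$
*One density serves for all such $S$ and $t$.*

*Proof.* Disjoint bands give orthogonal contributions, so convergence is equivalent to $\int S\|G_t\|_2^2\,d\omega<\infty$. Let $N(\lambda)\in[0,\infty]$ be the half-length of the interval $\{S>\lambda\}$. By (1.4), the last integral equals $4\pi\int_0^{S(0)}\bar E_{N(\lambda)}(t)\,d\lambda$. The integral in the statement equals $\int_0^{S(0)}\big(\ell(\max\{N(\lambda),2\})-\ell(2)\big)d\lambda$. Theorem 1.5 compares the two. ∎

The square-integrable inputs of [12] correspond to $\int S<\infty$. Among these spectra, that condition cannot be relaxed when $m>r$. For $m\le r$ it can be relaxed a long way. The spectrum $\log^{-a}(2+|\omega|)$ is allowed exactly for $a>2$ when $m=r$, and exactly for $a>1$ when $m<r$.

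## 2. Energy in the frequency domain

A constant invertible change of the input variable alters (1.4) by bounded factors. By Lemma 1.3 we may therefore assume that
$$[v]=|u|^2-|y|^2\qquad(v\in V),\tag{2.1}$$
where $y\in\mathbb K^r$ is the coordinate vector of the $V_-$ component of $v$ in a suitable basis. The value of $y$ at $v(0)$ is called the *outgoing wave* of the state. Positive constants $c,C$ may depend on the system and on $t$, but not on the frequency.

For $\operatorname{Re}s>0$ let $\Psi(s)=B+(s-A)^{-1}(\mathcal AB-sB)$. It is the unique solution of $\mathcal A\Psi=s\Psi$, $\mathcal B\Psi=I$. Let $\psi(\cdot,s)=\mathcal H\Psi(s)$, and let $R(s)\in\mathbb C^{r\times m}$ be the outgoing wave of $\Psi(s)$. These functions are analytic in $s$. Put
$$
F(\omega)=\|\Psi(1+i\omega)\|_2^2,\qquad \Delta(\omega)=m-\|R(1+i\omega)\|_2^2,\qquad \mathcal I(N)=\int_{-N}^NF(\omega)\,d\omega .
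$$

Choose $\nu>0$ with $v^*\mathcal H^{-1}v\ge\nu|[v]|$. Every solution of $P_1v'+P_0v=s\mathcal H^{-1}v$ satisfies
$$
|v'|\le C(1+|s|)|v|,\qquad [v]'=-2\operatorname{Re}s\;v^*\mathcal H^{-1}v\le-2\nu\operatorname{Re}s\;|[v]|.\tag{2.2}
$$

**Lemma 2.1.** *We have $\|R(s)\|\le1$ and $c\Delta\le F\le\Delta/2\le m/2$. For $\operatorname{Re}s\ge1$ and $|\xi|=1$,*
$$\|1_{[x,1]}\Psi(s)\xi\|\le e^{-\nu x\operatorname{Re}s}\qquad(0\le x\le1),\tag{2.3}$$
$$\|1_{[x,1]}\Psi(s)\xi\|\ge c|s|^{-1/2}e^{-C|s|x}\qquad(0\le x\le1-1/|s|).\tag{2.4}$$

*Proof.* Let $v=\psi\xi$ with $|\xi|=1$. Since $[v(1)]\ge0$, (2.1) and (2.2) give
$$0\le[v(x)]\le e^{-2\nu x\operatorname{Re}s}\,[v(0)],\qquad [v(0)]=1-|R\xi|^2 .$$
Moreover $2\operatorname{Re}s\,\|1_{[x,1]}\Psi\xi\|^2=[v(x)]-[v(1)]$. This proves every assertion except (2.4).

The boundary condition gives $|v(0)|\ge c$, so $|v(\zeta)|\ge ce^{-C|s|\zeta}$ by Gronwall's inequality. Integration over $[x,x+1/|s|]$ gives (2.4). ∎

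The next lemma is a quantitative counterpart of the criterion in [7, Proposition 3.8].

**Lemma 2.2.** *For $t>0$ and $N\ge2$,*
$$\bar E_N(t)\le C\,\mathcal I(N),\qquad \mathcal I(N/2)\le C\big(\bar E_N(t)+1\big).$$

*Proof.* Let $s=1+i\omega$ and use $B=\Psi(s)$ in (1.3). For $u=e^{i\omega(\cdot-t)}\xi$ we have $\mathcal ABu-B\dot u=Bu$. Hence $\|G_t(\omega)\xi\|\le(2+t)\|\Psi(s)\xi\|$, which proves the first inequality.

For $u=e^{s(\cdot-t)}\xi$, the same formula gives $\Phi_tu=(I-e^{-st}T(t))\Psi(s)\xi$. Its norm is at least $(1-e^{-t})\|\Psi(s)\xi\|$. Choose a Schwartz function $k$ with $e^\tau=\int k(\omega')e^{i\omega'\tau}d\omega'$ for $\tau\in[-t,0]$. Then $\Phi_tu=\int k(\omega')G_t(\omega+\omega')\xi\,d\omega'$, so
$$F(\omega)\le C\int|k(\omega')|\,\|G_t(\omega+\omega')\|_2^2\,d\omega'.$$
Integrate over $|\omega|\le N/2$. The part with $|\omega'|\le N/2$ is at most $C\bar E_N(t)$. The other part is bounded, because $k$ decays rapidly and $\|G_t(\omega)\|_2\le C(1+|\omega|)$ by (1.3). ∎

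It is thus enough to prove Theorem 1.5 with $\mathcal I(N)$ in place of $\bar E_N(t)$.

**Remark 2.3.** Suppose that $\mathcal H$ is Lipschitz, and let $e=v^*\mathcal H^{-1}v$ for a column $v$ of $\psi(\cdot,1+i\omega)$. The terms of $e'$ that contain $\omega$ cancel, because $\mathcal H^{-1}P_1^{-1}\mathcal H^{-1}$ is self-adjoint. This gives the classical sideways estimate $|e'|\le Ce$. Hence $F\ge c$, and $\bar E_N(t)$ is of order $N$ for all $m$ and $r$.

The following inequalities relate the way a state is excited to the way it radiates. Corresponding identities on the imaginary axis appear in [10, Lemma 6.3].

**Lemma 2.4.** *Let $\|\varphi\|=1$ and $\operatorname{Re}s>0$. Define a row vector $f(s)$ by $f(s)\xi=\langle\Psi(s)\xi,\varphi\rangle$. Let $g(s)$ be the outgoing wave of $(s-A)^{-1}\varphi$, and let $\mu(s)=2\operatorname{Re}\langle(s-A)^{-1}\varphi,\varphi\rangle$. Then*
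$$
|f|^2\le\mu,\qquad|g|^2\le\mu,\qquad|f-g^*R|^2\le\mu\,\|I-R^*R\|,\qquad\int_{\mathbb R}\mu(1+i\omega)\,d\omega=2\pi .
$$
*If $\varphi$ vanishes on $[0,x]$, then $|f(s)|+|g(s)|\le3e^{-\nu x\operatorname{Re}s}$ for $\operatorname{Re}s\ge1$.*

*Proof.* The state $\varepsilon=\Psi\xi+\lambda(s-A)^{-1}\varphi$ satisfies $\mathcal A\varepsilon=s\varepsilon-\lambda\varphi$. By (1.2) and (2.1),
$$
0\le 2\operatorname{Re}s\,\|\varepsilon\|^2\le|\xi|^2-|R\xi+\lambda g|^2+2\operatorname{Re}(\bar\lambda f\xi)+|\lambda|^2\mu .
$$
Dropping the negative term and varying $\xi$ and $\lambda$ gives $|f|^2\le\mu$. The right-hand side also equals
$$\xi^*(I-R^*R)\xi+2\operatorname{Re}\big(\bar\lambda(f-g^*R)\xi\big)+|\lambda|^2(\mu-|g|^2).$$
The second and third inequalities follow from the nonnegativity of this form.

The nonnegative function $\mu(1+i\omega)$ is the Fourier transform of the Hermitian extension of $e^{-\tau}\langle T(\tau)\varphi,\varphi\rangle$, $\tau\ge0$. This extension is continuous, integrable and equal to $1$ at the origin. Fourier inversion gives the value of the integral.

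Suppose that $\varphi$ vanishes on $[0,x]$. The bound for $f$ is (2.3). The function $v=\mathcal H(s-A)^{-1}\varphi$ satisfies (2.2) on $[0,x]$, and $[v(0)]=-|g|^2$. Hence $-[v(x)]\ge e^{2\nu x\operatorname{Re}s}|g|^2$. The energy balance on $[x,1]$ gives $-[v(x)]\le\mu\le2/\operatorname{Re}s$, and the bound for $g$ follows. ∎

**Lemma 2.5.** *For all $\zeta\in[0,1]$ and $N\ge1$, $\ \int_{-N}^N\|\psi(\zeta,1+i\omega)\|_2^2\,d\omega\le CN$.*

*Proof.* Let $U\subset[0,1]$ be an interval of length $c/N$ containing $\zeta$. Let $v$ be a column of $\psi(\cdot,1+i\omega)$ with $|\omega|\le N$. If $c$ is small, (2.2) gives $|v-v(\zeta)|\le|v(\zeta)|/2$ on $U$. Hence $|v(\zeta)|\le CN|\int_Uv|$.

The components of $\int_Uv$ are the inner products of a column of $\Psi$ with the states $1_Ue_j$. These states have squared norm at most $C/N$. By Lemma 2.4, $\int_{\mathbb R}|\int_Uv|^2d\omega\le C/N$. ∎

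## 3. Lower bounds

### 3.1 Different numbers of inputs and dampers

If $m>r$, the contraction $R$ has rank at most $r$. Hence $\Delta\ge m-r$ and $\mathcal I(N)\ge cN$.

For all $m$ and $r$, (2.4) with $x=0$ gives $F(\omega)\ge c/(1+|\omega|)$. Hence $\mathcal I(N)\ge c\log N$. This proves part 1 of Theorem 1.5 when $m\ne r$.

### 3.2 As many inputs as dampers

A state supported away from the boundary can be excited, and can radiate, only after a delay. If little energy is stored, Lemma 2.4 links these two delayed signals through the function $\det R$, which then varies slowly. We show that the two properties are incompatible. The argument is inspired by the principle that a function with a spectral gap must oscillate (see [6]), and it uses the densities of the measures introduced by Clark [4].

**Theorem 3.1.** *Let $m=r$. For every density there are $\delta>0$ and an integer $M\ge2$ such that, for all large $\Lambda$,*
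$$\int_{\mathcal J}\Delta(\omega)\,d\omega\ge\lfloor\delta\log\Lambda\rfloor,\qquad\mathcal J=\{\omega:\Lambda/M\le|\omega|\le M\Lambda\}.$$

*Proof.* The numbers $\delta$ and $M$ are chosen at the end, and $\Lambda$ is large in terms of them. The constants $c,C,C_1$ do not depend on $\delta$, $M$ or $\Lambda$. Put
$$k=\lfloor\delta\log\Lambda\rfloor,\qquad K=\lceil\Lambda^{1/8}\rceil,\qquad\tau=6k/\Lambda,$$
and suppose that $\int_{\mathcal J}\Delta\le k$.

*Step 1. Reduction to scalar functions.* Apply Lemma 2.4 to the normalization $\varphi$ of $1_{[x,1]}\Psi(1+\Lambda)e_1$, where $x=\tau/\nu$. For $\operatorname{Re}z>-1$ define
$$
f_1(z)=f(1+z)e_1,\qquad h(z)=e_1^T\operatorname{adj}R(1+z)\,g(1+z),\qquad\theta(z)=\det R(1+z).
$$
The matrix $R$ is a square contraction, so $\|\operatorname{adj}R\|\le1$ and $|\theta|\le1$. By (2.4) and Lemma 2.4,
$$
f_1(\Lambda)\ge c\Lambda^{-1/2}e^{-Ck},\qquad|f_1(z)|+|h(z)|\le3e^{-\tau\operatorname{Re}z}\quad(\operatorname{Re}z\ge0).\tag{3.1}
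$$
The $L^2$ norms of $f_1$ and $h$ on the imaginary axis are at most $\sqrt{2\pi}$.

Since $R$ is square, $\|I-RR^*\|=\|I-R^*R\|\le\min\{1,\Delta\}$ at $s=1+i\omega$. The identity
$$Rf^*-g=R(f-g^*R)^*-(I-RR^*)g$$
then gives $|Rf^*-g|\le2\sqrt{\mu\Delta}$. Multiplying by $\operatorname{adj}R$, we obtain $|h-\theta\bar f_1|\le2\sqrt{\mu\Delta}$ at $z=i\omega$.

Expressing both sides through the singular values of $R$ shows that $1-|\theta(i\omega)|^2\le\Delta(\omega)$. The Schwarz–Pick lemma on $\operatorname{Re}z>-1$ gives $|\theta'(i\omega)|\le\frac12(1-|\theta(i\omega)|^2)$. Consequently, with all functions evaluated at $i\omega$,
$$
\int_{\mathcal J}|h-\theta\bar f_1|\le Ck,\qquad\int_{\mathcal J}(1-|\theta|^2)\le k,\qquad\int_{\mathcal J}|\theta'|\le k/2.\tag{3.2}
$$

*Step 2. A value that $\theta$ rarely approaches.* Divide $\mathcal J$ into $2MK$ intervals of length at most $\Lambda/K$. Given $\alpha$ on the unit circle, call an interval *bad* if $|\theta(i\omega)-\alpha|\le1/K$ at one of its points.

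The values $\alpha$ for which an interval $U$ is bad lie in a disc of radius $1/K+\int_U|\theta'|$. Their normalized arc measure is at most this radius. By (3.2), the mean number of bad intervals is at most $2M+k/2\le k$. Fix $\alpha$ with at most $k$ bad intervals, and choose a point $\omega_j$ in each of them.

Put $\alpha'=(1-K^{-3})\bar\alpha$ and
$$
U_1=\frac{f_1}{1-\alpha'\theta},\qquad U_2=\frac{\alpha'h}{1-\alpha'\theta},\qquad\Pi=\frac{1-|\alpha'\theta|^2}{|1-\alpha'\theta|^2}.
$$
We have $K^{-3}\le|1-\alpha'\theta|\le2$, and direct computation gives
$$\bar U_1+U_2=\Pi\bar f_1+\frac{\alpha'(h-\theta\bar f_1)}{1-\alpha'\theta}.\tag{3.3}$$
Everywhere $\Pi\le2K^3$. On the intervals that are not bad, $|1-\alpha'\theta|\ge1/(2K)$, and hence
$$\Pi\le8/K+4K^2(1-|\theta|^2).\tag{3.4}$$

*Step 3. A multiplier that removes the bad intervals.* Consider the entire function
$$
\chi(z)=\left(\frac{\sinh^2(z/\Lambda)}{z/\Lambda}\right)^k\prod_j\left(\frac{z-i\omega_j}{\Lambda+|\omega_j|}\cdot\frac{\sinh(z/\Lambda)}{z/\Lambda}\right)^4 .
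$$
The product has at most $k$ terms. Therefore $|\chi(\Lambda)|\ge4^{-k}$, and $(1+|z|)e^{-\tau|\operatorname{Re}z|}\chi(z)$ is bounded in the plane.

At $z=i\omega$, the first bracket has modulus at most $\min\{|\omega|/\Lambda,\Lambda/|\omega|\}$. Each other bracket has modulus at most $1$, because
$$\frac{|\omega-\omega_j|}{\Lambda+|\omega_j|}\le\max\{1,|\omega|/\Lambda\}.$$
On the bad interval containing $\omega_j$, the $j$-th bracket has modulus at most $1/K$. Thus $|\chi(i\omega)|$ is at most $1$ everywhere, at most $M^{-k}$ outside $\mathcal J$, and at most $K^{-4}$ on the bad intervals.

Together with (3.3) and (3.4), this yields
$$
|\chi|\,|U_1+\bar U_2|\le
\begin{cases}
8|f_1|/K+CK^2(1-|\theta|^2)+K^3|h-\theta\bar f_1|,&\omega\in\mathcal J,\\[2pt]
M^{-k}K^3(|f_1|+|h|),&\omega\notin\mathcal J.
\end{cases}\tag{3.5}
$$

*Step 4. Cauchy's formula.* By (3.1), $\chi U_1$ is analytic and $O(1/|z|)$ in the closed right half-plane. Likewise $\chi(z)\overline{U_2(-\bar z)}$ is analytic and $O(1/|z|)$ in the closed left half-plane. Closing the contour to the right for the first function and to the left for the second gives
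$$
\chi(\Lambda)U_1(\Lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(i\omega)\big(U_1(i\omega)+\overline{U_2(i\omega)}\big)}{\Lambda-i\omega}\,d\omega .
$$
The left-hand side has modulus at least $c\Lambda^{-1/2}e^{-C_1k}$, by (3.1). The kernel $1/(\Lambda-i\omega)$ has supremum norm $1/\Lambda$ and $L^2$ norm $\sqrt{\pi/\Lambda}$. We insert (3.5), use (3.2) and the $L^2$ bounds on $f_1$ and $h$, and multiply by $\Lambda^{1/2}$. The result is
$$
ce^{-C_1k}\le C\big(K^{-1}+kK^3\Lambda^{-1/2}+K^3M^{-k}\big).
$$
Choose $\delta=1/(16C_1)$ and then $M\ge e^{1/(2\delta)}$. The left-hand side is at least $c\Lambda^{-1/16}$. Since $M^{-k}\le M\Lambda^{-1/2}$, the right-hand side is $O(\Lambda^{-1/8}\log\Lambda)$. This is a contradiction for large $\Lambda$. ∎

For $\Lambda=M^{2j-1}$, the sets $\mathcal J$ have disjoint interiors, and for large $j$ each contributes at least $cj$ to the integral of $F$. Summing over $M^{2j}\le N$ gives $\mathcal I(N)\ge c\log^2N$ for large $N$. Part 1 of Theorem 1.5 is proved.

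**Remark 3.2.**

1. The lower bounds extend to boundary conditions that couple the two ends. The vector $(v(\zeta),v(1-\zeta))$ solves a system of the form (1.1) on $[0,\frac12]$, with a lossless condition at $\frac12$. Condition 2 and the number $r$ then refer to the total power $[v(0)]-[v(1)]$.
2. Inequality (2.4) and Lemma 2.2 use only the contractivity of $T(t)$. The lower bound $c\log N$ therefore holds for all dissipative boundary conditions, even without Condition 2. In particular, boundary white noise of unlimited bandwidth never produces finite energy.

## 4. Optimal densities

When $m>r$, every density is optimal, since $F\le m/2$. For $m\le r$ we work with the *model system*
$$
\phi'=-sJL(\zeta)\phi,\qquad\phi_+(0)=\xi,\qquad\phi_-(1)=0.\tag{4.1}
$$
Here $J=\operatorname{diag}(I_m,-I_r)$, $\phi=(\phi_+,\phi_-)$, and $L^{-1}$ is a real density. This is the frequency-domain form of a system (1.1) with $P_1=-J$ and $P_0=0$, and that system satisfies Assumption 1.2.

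**Lemma 4.1.** *For every such $L$, the original system has a density whose function $F$ is bounded by a constant times that of the model system.*

*Proof.* The matrix $\Gamma(\zeta)=\exp(-\zeta P_1^{-1}P_0)$ satisfies $\Gamma^*P_1\Gamma=P_1$. Let the columns of $\Xi$ be the bases of $V_+$ and $V_-$ used in (2.1), followed by a basis of the orthogonal complement of $V_+\oplus V_-$ for the form. Then $\Xi$ is invertible and $-\Xi^*P_1\Xi=\operatorname{diag}(J,J')$ for some $J'$. Set
$$\mathcal H=\Gamma\,\Xi\operatorname{diag}(L^{-1},I)\,\Xi^*\Gamma^*.$$
If $\phi$ solves (4.1), then $v=\Gamma\Xi(\phi,0)^T$ solves $P_1v'+P_0v=s\mathcal H^{-1}v$ and satisfies the boundary condition at $0$ with input $\xi$.

The state $\varepsilon=(1-\zeta)\mathcal H^{-1}v$ therefore lies in $D(\mathcal A)$, with $\mathcal B\varepsilon=\xi$ and $(\mathcal A-s)\varepsilon=-P_1v$. Hence $\Psi(s)\xi=\varepsilon-(s-A)^{-1}P_1v$. For $\operatorname{Re}s=1$, its norm is at most $C\|\phi\|_{L^2}$. ∎

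The systems in the rest of this section have real coefficients, so $F$ is even.

### 4.1 As many inputs as dampers

Take
$$P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P_0=0,\qquad\mathcal H=\operatorname{diag}(1/\rho,1).\tag{4.2}$$
This is a string of mass density $\rho$ and unit tension. The variables $\phi_\pm=(v_1\mp v_2)/\sqrt2$ put its equation in the form (4.1) with $m=r=1$. By taking direct sums, the next theorem settles part 2 of Theorem 1.5 whenever $m=r$.

The density is an infinite chirped mirror. Such mirrors are classical in optics [14]. Periodic pieces accumulating at a point were used by Castro and Zuazua [3] to trap waves.

**Theorem 4.2.** *For every $\gamma>1$ there is a measurable $\rho:[0,1]\to\{1,\gamma^2\}$ such that the string (4.2), under any real boundary conditions satisfying Assumption 1.2, has $\mathcal I(N)\le C\log^2N$ for $N\ge2$.*

*Proof.* *Step 1. One stack.* A *period tuned to $\lambda$* is a layer with $\rho=1$ and length $\pi/(2\lambda)$, followed by a layer with $\rho=\gamma^2$ and length $\pi/(2\gamma\lambda)$. The equations are $v_1'=sv_2$ and $v_2'=s\rho v_1$. The transfer matrix of a period depends only on $s/\lambda$, and at $s=i\lambda$ it equals
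$$
\begin{pmatrix}0&i/\gamma\\i\gamma&0\end{pmatrix}\begin{pmatrix}0&i\\i&0\end{pmatrix}=\begin{pmatrix}-1/\gamma&0\\0&-\gamma\end{pmatrix}.
$$
Choose $d>0$ so small that, for $|s/\lambda-i|\le2d$, one eigenvalue has modulus at most $\gamma^{-1/2}$ and the other has modulus at least $\gamma^{1/2}$. The spectral projections are uniformly bounded on this disc.

Consider a stack of $2k$ periods. Estimating the contracting component from the left end and the expanding component from the right end gives
$$
|v(\text{midpoint})|\le C\gamma^{-k/2}\sup|v|\qquad\text{for }|s/\lambda-i|\le2d.\tag{4.3}
$$

*Step 2. The mirror.* Let $\lambda_j=(1+d)^j$ and $k_j=\lceil2\log\lambda_j/\log\gamma\rceil$. Stack $j$ consists of $2k_j$ periods tuned to $\lambda_j$. The total length $x_j$ of the stacks with index at least $j$ satisfies $x_j\le Cj/\lambda_j$.

Choose $j_0\ge1$ with $x_{j_0}\le1$ and $\lambda_{j_0}\ge1/d$. For $j\ge j_0$, place stack $j$ on $[x_{j+1},x_j]$. Put $\rho=1$ elsewhere.

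*Step 3. The energy.* Let $j\ge j_0$, $\omega\in[\lambda_j,\lambda_{j+1}]$ and $v=\psi(\cdot,1+i\omega)$. Lemma 2.1 and (2.2) give
$$\sup|v|^2\le\|v\|_{L^2}^2+2\|v\|_{L^2}\|v'\|_{L^2}\le C\lambda_j .$$
By (4.3), $|v(\zeta_j)|^2\le C/\lambda_j$ at the midpoint $\zeta_j$ of stack $j$. Hence
$$2\int_{\zeta_j}^1v^*\mathcal H^{-1}v\,d\zeta\le[v(\zeta_j)]\le C/\lambda_j .$$
On $[0,\zeta_j]$ we apply Lemma 2.5. Altogether,
$$\int_{\lambda_j}^{\lambda_{j+1}}F\,d\omega\le C\lambda_jx_j+C\le Cj .$$
Summation over $\lambda_j\le N$ completes the proof. ∎

### 4.2 Fewer inputs than dampers

The extra logarithm in Theorem 4.2 comes from the energy stored in front of each stack. A surplus of outgoing channels allows this energy to escape. We use random weak reflectors and second-order averaging, in the manner of the theory of disordered wires [1].

Let $0<\beta\le1/4$ and $0<\vartheta<1$. For $j\ge0$ put $x_j=\vartheta^j$ and $h_j=(x_j-x_{j+1})/2$. To the cell $[x_{j+1},x_j]$ we attach three random variables:

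- two lengths $a_j$ and $b_j$, each uniform on $[0,h_j]$;
- a matrix $Y_j$, uniform among the $2mr$ matrices $\pm e_ie_l^T\in\mathbb R^{m\times r}$.

All these variables are independent. Define
$$
L=\exp\left(\beta\begin{pmatrix}0&Y_j\\Y_j^T&0\end{pmatrix}\right)\ \text{ on }[x_j-b_j-a_j,\;x_j-b_j],\qquad L=I\ \text{ elsewhere}.\tag{4.4}
$$
Then $e^{-\beta}I\le L\le e^\beta I$ and $(JL)^2=I$.

In this subsection, expectations refer to the random density. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the variables of cells $0,\dots,j$, and let $\mathcal G_{-1}$ be trivial.

**Lemma 4.3.** *Let $m<r$. There are $\beta\in(0,1/4]$, $\eta\in(0,1)$ and $C_0\ge1$, depending only on $m$ and $r$, with the following property. For every $\vartheta$ and every $s=1+i\omega$, the solutions of (4.1) satisfy $\phi_+(x_j)=M_j\phi_+(x_{j+1})$, where $M_j$ is $\mathcal G_j$-measurable, $\|M_j\|\le2$, and*
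$$\mathbb E[M_jM_j^*\mid\mathcal G_{j-1}]\le\eta I\qquad\text{whenever }|\omega|h_j\ge C_0 .$$

The proof is given in Appendix A.

**Theorem 4.4.** *Let $m<r$, take $\beta$ and $\eta$ from Lemma 4.3, and let $\eta<\vartheta<1$. For almost every $L$ given by (4.4), the model system satisfies $\sup_{N\ge2}\mathcal I(N)/\log N<\infty$.*

*Proof.* *Step 1. One band.* Put $\Omega_k=C_0/h_k$ and let $\omega\in[\Omega_k,\Omega_{k+1}]$. Then $|s|x_k\le C$. Since $|\phi(0)|\le\sqrt2|\xi|$, Gronwall's inequality gives $|\phi|\le C|\xi|$ on $[0,x_k]$.

Each cell consists of three pieces on which $L$ is constant. Their propagators over a length $a$ are $\cosh(sa)I\pm\sinh(sa)JL$, and these are uniformly bounded. Also $|\phi_-|\le|\phi_+|$, because the power flow is nonnegative. On the cell with index $j<k$ it follows that
$$|\phi|\le C|\phi_+(x_j)|\le C\|M_j\cdots M_{k-1}\|\,|\xi| .$$
For $1\le l\le k$, let $X_{k,l}$ be the average of $\|M_{k-l}\cdots M_{k-1}\|_2^2$ over $\omega\in[\Omega_k,\Omega_{k+1}]$. Summing over the cells gives
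$$
\int_{\Omega_k}^{\Omega_{k+1}}F\,d\omega\le C\Big(1+\sum_{l=1}^k\vartheta^{-l}X_{k,l}\Big),\tag{4.5}
$$
with a deterministic constant.

The variable $X_{k,l}$ is $\mathcal G_{k-1}$-measurable and lies in $[0,m4^l]$. Applying Lemma 4.3 successively to $M_{k-1},\dots,M_{k-l}$ yields
$$\mathbb E[X_{k,l}\mid\mathcal G_{k-l-1}]\le m\eta^l.\tag{4.6}$$

*Step 2. All bands at once.* Let
$$X_l^*=\sup_{i\ge0}\,2^{-i}\sum_{l\le k\le2^i}X_{k,l},\qquad X'_{k,l}=X_{k,l}-\mathbb E[X_{k,l}\mid\mathcal G_{k-l-1}].$$
The variables $X'_{k,l}$ and $X'_{k',l}$ are orthogonal when $|k-k'|\ge l$. Hence
$$\mathbb E\Big|2^{-i}\sum_{l\le k\le2^i}X'_{k,l}\Big|\le m4^l\sqrt{2l}\;2^{-i/2}.$$
We use (4.6) alone for $i\le C_2l$, and together with this estimate for $i>C_2l$. If $C_2$ is large enough, then
$$
\mathbb EX_l^*\le(C_2l+2)m\eta^l+m4^l\sqrt{2l}\sum_{i>C_2l}2^{-i/2}\le Cl\eta^l .
$$
Since $\eta<\vartheta$, the sum $\sum_l\vartheta^{-l}X_l^*$ is almost surely finite. By (4.5), almost surely $\mathcal I(\Omega_k)=O(k)$ along $k=2^i$. The function $\mathcal I$ is increasing and $\Omega_k$ grows geometrically, so $\mathcal I(N)=O(\log N)$. ∎

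Fixing one such $L$ and applying Lemmas 4.1 and 2.2 completes the proof of Theorem 1.5.

## 5. Illustration on a vibrating string with a noisy damper

We take the string of [12], place its damper at $\zeta=0$, and let the input act at the damper:
$$
\rho z_{tt}=(\sigma z_\zeta)_\zeta+\dot w,\qquad z_t(0,t)-(\sigma z_\zeta)(0,t)=u(t),\qquad(\sigma z_\zeta)(1,t)=0 .
$$
The coefficients $\rho$ and $\sigma$ are measurable and lie between two positive constants. The string starts from rest. Here $v=(z_t,\sigma z_\zeta)$ and $[v(0)]=\frac12|u|^2-\frac12|v_1(0)+v_2(0)|^2$. Assumption 1.2 therefore holds with $m=r=1$.

We also consider the case where $u=0$ and $\dot w=\sum_k\varphi_k\dot w_k$ is space-time white noise. Here $(\varphi_k)$ is a real orthonormal basis of $L^2(0,1)$ and the $w_k$ are independent Brownian motions, so $Q=I$. Let $y_k$ be the velocity at the damper caused by the initial momentum $\varphi_k$. It belongs to $L^2(0,\infty)$ by (1.2). The velocity $y$ at the damper is defined through its Laplace transform,
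$$\hat y(s)=\sum_k\hat y_k(s)\int_0^\infty e^{-st}dw_k(t).$$
The partial sums are the transforms of the outputs for noises of finite rank.

**Proposition 5.1.** *Consider the following two quantities:*

1. *the mean energy $\bar E_N(t)$ at a fixed time $t>0$, when $u=u_N$ and $w=0$;*
2. *the integral $\int_{-N}^N\mathbb E|\hat y(1+i\omega)|^2d\omega$, when $u=0$ and $\dot w$ is space-time white noise.*

*For all $\rho$ and $\sigma$, both are at least $c\log^2N$ for large $N$. For $\sigma=1$ and the mass density of Theorem 4.2, both are at most $C\log^2N$ for $N\ge2$.*

*Proof.* The first quantity is covered by Theorems 1.5 and 4.2 and Lemma 2.2.

For the second, let $s=1+i\omega$. Let $v$ solve $v_1'=sv_2/\sigma$ and $v_2'=s\rho v_1$, with $v_1(0)-v_2(0)=1$ and $v_2(1)=0$. For $\tilde v=\mathcal H(s-A)^{-1}(\varphi_k,0)^T$ we have $(v_1\tilde v_2-v_2\tilde v_1)'=-v_1\varphi_k$. Integration gives $\hat y_k(s)=\tilde v_1(0)=\int_0^1v_1\varphi_k$. The series for $\hat y(s)$ thus converges in mean square, and
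$$\mathbb E|\hat y(s)|^2=\tfrac12\|v_1\|_{L^2}^2 .$$

Next, $(v_2\bar v_1)'=s\rho|v_1|^2+\bar s|v_2|^2/\sigma$. The vector $v(0)$ is bounded uniformly in $\omega$, because $[v(0)]\ge0$. Integrating and taking imaginary parts gives
$$\int_0^1\rho|v_1|^2-\int_0^1|v_2|^2/\sigma=O(1/|\omega|).$$
The sum of these two integrals is a constant multiple of $F(\omega)$. The second quantity therefore lies between $c\,\mathcal I(N)-C\log N$ and $C\,\mathcal I(N)$, which proves the claim. ∎

For the layered string, the distribution $e^{-t}y(t)$ consequently belongs almost surely to $H^{-a}(\mathbb R)$ for every $a>0$. For Lipschitz coefficients, Remark 2.3 shows that even its mean square $H^{-1/2}$ norm is infinite. Half a derivative is gained with two materials whose mass densities may be arbitrarily close.

## 6. Conclusion and perspectives

Under Assumption 1.2, the least energy that boundary noise injects into a first-order port-Hamiltonian system is governed by the sign of $m-r$. The order $N$ given by the well-posedness inequality cannot be improved for any density when $m>r$. It can be lowered to $\log^2N$ when $m=r$ and to $\log N$ when $m<r$, and no further.

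Several questions are left open. The dependence of the best constants on the bounds of $\mathcal H$ has not been determined, nor has the least order among Hölder continuous densities. For boundary conditions that couple the two ends, and for inputs that violate Condition 2, only the lower bounds of Remark 3.2 have been proved.

## Appendix A. Proof of Lemma 4.3

Fix a cell $j$ and drop the index from $a_j,b_j,h_j$ and $Y_j=\pm e_ie_l^T$. Constants in this appendix depend only on $m$ and $r$.

The propagator from the right end of the reflector to its left end is $\cosh(sa)I+\sinh(sa)JL$. It couples only component $i$ of $\phi_+$ and component $l$ of $\phi_-$. The entries of its $i$-th row in these two columns are $\alpha_1$ and $\pm\alpha_2$, where
$$\alpha_1=\cosh(sa)+\cosh\beta\,\sinh(sa),\qquad\alpha_2=\sinh\beta\,\sinh(sa).$$
Since $\operatorname{Re}s=1$,
$$|\alpha_1|^2-|\alpha_2|^2=\cosh2a+\cosh\beta\,\sinh2a\ge1.\tag{A.1}$$
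Including the two pieces where $L=I$, we obtain
$$
\phi_+(x_j)=D\,\phi_+(x_{j+1})+\varrho\,Y\phi_-(x_j),\qquad\varrho=-e^{-2sb}\alpha_2/\alpha_1 .
$$
The matrix $D$ is diagonal. Its $i$-th entry is $e^{-s(2h-a)}/\alpha_1$, and its other diagonal entries are $e^{-2sh}$. From (A.1) and $a,b\le1/2$,
$$
DD^*\le I-|\varrho|^2YY^T,\qquad c\beta^2\sin^2(\omega a)\le|\varrho|^2\le|\alpha_2/\alpha_1|^2\le4\beta^2 .
$$

By Lemma 2.1 applied on $[x_j,1]$, we have $\phi_-(x_j)=R_j\phi_+(x_j)$ for a $\mathcal G_{j-1}$-measurable contraction $R_j\in\mathbb C^{r\times m}$. For $j=0$ this holds with $R_0=0$. Set $Z=\varrho YR_j$, so that $\|Z\|\le2\beta\le1/2$. Then $M_j=(I-Z)^{-1}D$ is $\mathcal G_j$-measurable and $\|M_j\|\le2$. The Neumann series gives
$$
M_jM_j^*\le I+Z+Z^*+Z^2+Z^{*2}+ZZ^*-|\varrho|^2YY^T+C\beta^3I .
$$

We now average over $a,b,Y$ with $R_j$ fixed, assuming $|\omega|h\ge1$. The random sign of $Y$ gives $\mathbb EZ=0$. The independence of $a$, $b$ and $Y$ gives
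$$\|\mathbb EZ^2\|\le|\mathbb E\varrho^2|\le4\beta^2\,|\mathbb Ee^{-4sb}|\le\frac{2\beta^2}{|\omega|h}.$$
Since $\operatorname{Tr}(R_jR_j^*)\le m$,
$$\mathbb E\,YY^T=\frac1mI,\qquad\mathbb E\,YR_jR_j^*Y^T=\frac{\operatorname{Tr}(R_jR_j^*)}{mr}I\le\frac1rI .$$
Finally $\mathbb E\sin^2(\omega a)\ge1/4$. Therefore
$$
\mathbb E[M_jM_j^*\mid\mathcal G_{j-1}]\le\Big(1-c\beta^2\Big(\frac1m-\frac1r\Big)+\frac{4\beta^2}{|\omega|h}+C\beta^3\Big)I .
$$
Because $m<r$, we can choose $\beta$ small and $C_0$ large so that the bracket is at most some $\eta\in(0,1)$ whenever $|\omega|h\ge C_0$. None of these choices involves $\vartheta$. ∎
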